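\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A cube-root law for the memory advantage of noncommuting observables in expectation value sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expectation value samplers generate continuous data by feeding classical randomness to a quantum circuit and returning the expectation values of $M$ fixed observables. If the observables commute, the measured register can be replaced by a classical one. We determine how much can be gained when they do not. Our resources are the number of qubits and the joint norm $R=\|\sum_m O_m^2\|^{1/2}$, which bounds the shot noise; circuit depth is unrestricted. For $\log M\le n\le M$ and $0\le\epsilon\le1/2$, we prove that every $n$-qubit sampler is within Wasserstein distance $\epsilon R$ of a commuting sampler of joint norm at most $2R$ on $O(n\min\{1/\epsilon,(M/n)^{1/3}\})$ qubits. In particular, $O(n^{2/3}M^{1/3})$ qubits reproduce it exactly. We prove a worst-case lower bound that matches up to a factor $O(\log^2(2M/n))$. This gives an unconditional exponential separation in memory when $n$ is logarithmic in $M$. For centred log-concave targets and at least logarithmically many qubits, we show that the covariance spectrum determines the required norm and that commuting observables attain it, up to a constant change in accuracy and a factor logarithmic in the inverse relative accuracy.
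\end{abstract}
\maketitle

\section{Introduction}

A parameterized quantum circuit can serve as a generative model in two ways. It can return its measurement outcomes, as a Born machine does. It can also take classical random data as input and return the expectation values of $M$ fixed observables. Models of the second kind, called expectation value samplers, produce continuous data and are used as generators in quantum adversarial networks \cite{RA21,SKP25}. Their attraction is that $M$ can far exceed the number $n$ of qubits.

Barthe, Grossi, Vallecorsa, Tura and Dunjko \cite{BGV25} proved that these models are universal, and that a universal model pays for saved qubits with a larger observable norm, hence with more shots. They suggested that the model is best suited to correlated targets, and left open whether it is worth using. Both of their universal designs measure only diagonal observables, so the measured qubits could just as well be random bits. We therefore ask how much better a sampler can be, in qubits and norm, than every sampler with commuting observables.

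We answer this up to logarithmic factors, measuring the observables by their joint norm $R=\|\sum_mO_m^2\|^{1/2}$ and leaving the depth free. Let $\log M\le n\le M$ and $\epsilon\le 1/2$. If the commuting sampler is allowed joint norm $2R$ and error $\epsilon R$, then in the worst case $n$ qubits are worth
\begin{equation}
 n\cdot\min\{1/\epsilon,\ (M/n)^{1/3}\}
 \label{eq:law}
\end{equation}
classical bits.

The closest earlier upper bounds come from one-way communication. The expectation values of $M$ unit-norm observables can be described to accuracy $\epsilon$ with about $n\log M/\epsilon^2$ bits \cite{Aar07,ACH18}. Handling the remaining error with a classical random access code \cite{ANTV02} leads, up to logarithms, to $n\min\{1/\epsilon^2,(M/n)^{1/2}\}$. Equation~\eqref{eq:law} improves both exponents. Our tool is the pretty good measurement. K\"onig and Terhal \cite{KT08}, and then Boddu, Jain and Lin \cite{BJL23}, used it to turn a quantum bias $\delta$ into a classical bias of order $\delta^2$ for independent inputs. That idea underlies the case of our result in which the number of bits is $O(n)$. The same measurement is known to estimate many parameters at once with at most twice the optimal individual mean squared errors \cite{ABR25}; see also \cite{GPS26}. Our new step is to localize the argument to a small ball, where $T$ copies reduce the systematic error to order $1/T$ rather than $1/\sqrt T$.

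On the side of lower bounds, exponential separations are known for two-outcome measurements \cite{GKK07,GS19}. They use a number of observables doubly exponential in $n$, as they must at constant additive error \cite{Aar07}. Search problems allow far fewer measurement settings \cite{BJK08,ADGG26}, but there the classical party has to produce a valid answer, whereas a commuting sampler only has to be right on average. Our hard distribution is a many-particle version of hidden matching \cite{BJK08} on a sparse graph.

Section~\ref{sec:def} defines the models. Section~\ref{sec:upper} states the simulation theorem, as a trade-off between qubits, norm and accuracy. Section~\ref{sec:lower} shows that this trade-off is optimal up to logarithms and derives Eq.~\eqref{eq:law}. Section~\ref{sec:lc} treats individual log-concave targets. The proofs are in the appendices.

\section{Background and Definitions}
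\label{sec:def}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the spectral norm and $\log$ for the base-two logarithm. The numbers $n$, $k$ and $M$ are positive integers, and $c$ and $C$ are positive universal constants. The Wasserstein distance between random vectors $Y$ and $Y'$ is the minimum of $\E|Y-Y'|$ over all couplings.

\subsection{Definition of a sampler and of its joint norm}

\begin{definition}[Expectation value sampler]
An $n$-qubit sampler consists of a classical random vector $X$, a measurable family of $n$-qubit states $\rho_x$, and observables $O_1,\dots,O_M$ that do not depend on $x$. Its output and its joint norm are
\begin{equation}
 Y=\big(\Tr\rho_XO_m\big)_{1\le m\le M},\qquad R=\Big\|\sum_mO_m^2\Big\|^{1/2}.
\end{equation}
It is called commuting if the $O_m$ commute pairwise.
\end{definition}

As in the necessary conditions of \cite{BGV25}, the circuit preparing $\rho_x$ is unrestricted. All the samplers we construct use pure states.

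The joint norm satisfies $|Y|\le R\le\sqrt M\max_m\|O_m\|$. Like the Wasserstein distance, it is invariant under rotations of the output. It also controls the number of shots. For a commuting sampler, the average of $T$ shots estimates $Y$ with mean squared error at most $R^2/T$. For a general sampler, a collective measurement on $T$ copies achieves $2R^2/T$ \cite{ABR25}.

\subsection{Commuting samplers and polytopes}

A commuting $k$-qubit sampler outputs a convex combination of $2^k$ vectors of joint eigenvalues, and the largest of their lengths is $R$. The converse also holds.

\begin{lemma}
\label{lem:poly}
Let $P\subset\R^M$ be the convex hull of at most $2^k$ points of norm at most $r$. There are diagonal $k$-qubit observables of joint norm at most $r$, and pure states $\psi_y$ depending measurably on $y\in P$, such that $\psi_y$ has expectation vector $y$.
\end{lemma}

Simulating a sampler by a commuting one therefore amounts to enclosing its outputs in a polytope with few and short vertices.

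\subsection{Definition of a single-copy sampler}

Our lower bounds apply to a larger class.

\begin{definition}[Single-copy sampler]
A single-copy $k$-qubit sampler prepares a $k$-qubit state $\rho_X$ and applies a fixed POVM with an integrable outcome $V\in\R^M$. Its output is $\E[V\,|\,X]$.
\end{definition}

A commuting sampler is a single-copy sampler with $|V|\le R$. The class also contains samplers read out by averaging classical shadows \cite{HKP20}, or by averaging over any other randomly chosen measurement bases.

\section{Commuting Samplers as Simulators}
\label{sec:upper}

\subsection{The simulation theorem}

Both the upper and the lower bound are governed by the quantity
\begin{equation}
 \Gamma=\min\left\{\frac{n}{k\epsilon},\ \left(\frac{n^2M}{k^3}\right)^{1/4}\right\},
\end{equation}
in which the first term is infinite when $\epsilon=0$.

\begin{theorem}
\label{thm:upper}
Let $O_1,\dots,O_M$ be $n$-qubit observables of joint norm $R$. Let $\epsilon\ge0$ and $16(n+\log M)\le k\le M$. There are commuting $k$-qubit observables of joint norm at most $(1+100\,\Gamma)R$ with the following property: for every $n$-qubit state $\rho$, some pure $k$-qubit state has an expectation vector within distance $\epsilon R$ of $(\Tr\rho O_m)_m$.

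Moreover, every sampler with observables $O_m$ is within Wasserstein distance $\epsilon R$ of a sampler with these commuting observables. For $\epsilon=0$ the two outputs are equal.
\end{theorem}

The new observables are independent of the encoding circuit and of the input distribution. One choice of them therefore serves for every setting of the circuit's trainable parameters.

\subsection{Where the exponents come from}

We outline the proof, which is given in Appendix~\ref{app:upper}. Take $R=1$ and $T\approx k/n$. The set of all expectation vectors is covered by $2^{O(k)}$ balls of radius $O(1/\sqrt T)$. Using only their centres would cost $n/\epsilon^2$ bits.

Now fix one ball, and consider the directions in which the set extends by at least $\delta$ from the centre. We show that no more than about $2^{nT}$ such directions can have pairwise inner products below $\delta^2T/10$. A maximal family of this kind is therefore correlated with every such direction. Stretched to length $O(1/(\delta T))$, it supplies vertices that enclose the set in all these directions. Vertices of constant length thus leave an error of only $O(1/T)$.

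Finally, a ball of radius $\delta$ fits in a polytope with $2^{O(k)}$ vertices of length $O(\delta\sqrt{M/k})$. The remaining error can be removed at constant norm once $(n/k)\sqrt{M/k}\le1$, that is, once $k\ge n^{2/3}M^{1/3}$.

\section{Necessary Conditions for Simulation}
\label{sec:lower}

Throughout this section $\Lambda=\log(2M/n)$.

\subsection{A hard distribution}

Attach an independent uniform angle $x_u$ to each vertex of a graph, and output one number for each edge,
\begin{equation}
 Y_{\{u,w\}}=\cos(x_u-x_w).
 \label{eq:target}
\end{equation}
A sampler generates this distribution with a single layer of phase encoding. It prepares the uniform superposition of all placements of $L$ particles on distinct vertices, applies the phase $e^{ix_u}$ at each occupied vertex, and measures the hopping operator of each edge. More particles cost more qubits and lower the joint norm. On a suitable sparse graph this family saturates Theorem~\ref{thm:upper}, as we prove in Appendix~\ref{app:lower}.

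\begin{theorem}
\label{thm:lower}
Let $\log M\le n\le k\le M$ and $\epsilon\ge0$, and suppose that $\beta=\Gamma/(20000\,\Lambda^{3/2})$ is at least $1$. There is an $n$-qubit sampler with $M$ outputs and joint norm $R>0$ such that every single-copy $k$-qubit sampler within Wasserstein distance $\epsilon R$ of it satisfies
\begin{equation}
 \E|V|\ge\beta R .
\end{equation}
In particular, a commuting $k$-qubit sampler within this distance has joint norm at least $\beta R$.
\end{theorem}

\subsection{Asymptotic optimality and the cube-root law}

Let $k^*(n,M,\epsilon)$ be the least $k$ such that every $n$-qubit sampler with $M$ outputs and joint norm $R$ is within Wasserstein distance $\epsilon R$ of a commuting $k$-qubit sampler of joint norm at most $2R$. The corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:law}
Let $\log M\le n\le M$, $0\le\epsilon\le1/2$ and $\mu=\min\{1/\epsilon,(M/n)^{1/3}\}$. Then
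\begin{equation}
 c\,n\mu/\Lambda^2\le k^*(n,M,\epsilon)\le C\,n\mu .
\end{equation}
\end{corollary}

The exponential separation also holds when each observable is measured by its spectral norm, as in \cite{BGV25}.

\begin{corollary}
\label{cor:spectral}
Fix $B\ge1$. For infinitely many $M$ there is a sampler on at most $\log M$ qubits, whose $M$ observables have eigenvalues $\pm1$, with the following property. Every commuting sampler with $\max_m\|O_m\|\le B$ that is within Wasserstein distance $M^{1/6}/4$ of it has $\Omega_B\big((M/\log^2M)^{1/3}\big)$ qubits.
\end{corollary}

\subsection{Number of shots at comparable memory}

One can instead keep the number of qubits proportional to $n$ and pay in shots. Recall that $O(\epsilon^{-2})$ copies of any sampler, measured collectively, give a root mean squared error $\epsilon R$. Here shot noise means the root mean squared deviation of the average of the shots from the sampler's output.

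\begin{corollary}
\label{cor:shots}
Let $\log M\le n\le M/32$ and $0<\epsilon\le1$. Every $n$-qubit sampler of joint norm $R$ is within Wasserstein distance $\epsilon R$ of a commuting sampler on $32n$ qubits that reaches shot noise $\epsilon R$ with $O(\epsilon^{-4})$ shots.

If $M\ge n/\epsilon^4$ and $\epsilon\le c\Lambda^{-3/2}$, then for some $n$-qubit sampler, every single-copy sampler on $32n$ qubits within this distance needs $\Omega(\epsilon^{-4}/\Lambda^3)$ shots to reach this noise.
\end{corollary}

\section{Characterizing log-concave targets}
\label{sec:lc}

The distribution \eqref{eq:target} lives on a curved set of low dimension. We now turn to log-concave targets, which include Gaussians and uniform distributions on convex bodies. Here the cost can be found for each target separately.

Let the covariance matrix have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_M^2$, write $\sigma=(\sigma_i)_i$ for their positive square roots, and put
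\begin{equation}
 s=|\sigma|,\qquad S(\eta)=\min\{|t|_1:\ t\in\R^M,\ |t-\sigma|\le\eta\}.
\end{equation}

\begin{theorem}
\label{thm:lc}
Let $Y$ have a log-concave density on $\R^M$ and mean zero, and let $0<\eta\le cs$.
\begin{enumerate}
\item Every $n$-qubit sampler within Wasserstein distance $\eta$ of $Y$ has joint norm
\begin{equation}
 R\ge c\left(s+\frac{S(C\eta)}{\sqrt n}\right).
\end{equation}
\item If $n\ge5+2\log M$, some commuting $n$-qubit sampler within Wasserstein distance $\eta$ of $Y$ has joint norm
\begin{equation}
 R\le C\ln(s/\eta)\left(s+\frac{S(\eta/2)}{\sqrt n}\right).
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lc}, uses the slicing theorem of Klartag and Lehec \cite{KL25}. Barthe et al.\ observed that the cost of a target should depend on its number of independent variables rather than on $M$. For log-concave targets, Theorem~\ref{thm:lc} identifies this number as $S^2/s^2$.

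\textbf{Note}: The mean of the target can be restored by adding multiples of the identity to the observables. This does not change the shot noise.

\section{Contributions and discussion}

Theorems~\ref{thm:upper} and \ref{thm:lower} determine, up to logarithms and in the stated ranges, the largest saving in qubits and joint norm that noncommuting observables can give an expectation value sampler. At comparable norm, the saving in memory can be exponential, but it never exceeds a factor $O((M/n)^{1/3})$. At comparable memory, the guarantee of $\epsilon^{-2}$ shots degrades at worst to $\epsilon^{-4}$. Theorem~\ref{thm:lc} shows that strong correlations do not by themselves produce such savings.

These results concern memory and shots, not running time. The distribution \eqref{eq:target} is easy to sample on an ordinary computer, and the commuting observables of Theorem~\ref{thm:upper} are not constructed efficiently. The lower bounds apply to outputs that are averages, which is what defines the model. They do not cover nonlinear decoding of many shots.

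Two questions remain. One is the exact power of $\Lambda$ in Corollary~\ref{cor:law}. The other is whether Theorem~\ref{thm:upper} holds with $\max_m\|O_m\|$ in place of the joint norm. For that resource we have proved only the lower bound, Corollary~\ref{cor:spectral}.

\appendix

\section{Two facts about polytopes}

\textit{Proof of Lemma~\ref{lem:poly}:} Call the points $v_z$, with $z\in\{0,1\}^k$, and put $O_m=\sum_zv_{z,m}\ket z\bra z$. Then $\sum_mO_m^2=\sum_z|v_z|^2\ket z\bra z$. Triangulate $P$ without adding vertices, and let $p_z(y)$ be the barycentric coordinates of $y$. The state $\sum_z\sqrt{p_z(y)}\ket z$ has expectation vector $y$. \qed

\medskip
The next construction is standard; see \cite{Koc94}.

\begin{lemma}
\label{lem:block}
Split the coordinates of $\R^M$ into $b$ blocks of size at most $q$, and let $F(y)$ be the sum of the Euclidean norms of the blocks of $y$. The set $\{F\le r\}$ lies in the convex hull of at most $b\,3^q$ points of norm $2r$. This set contains the ball of radius $r/\sqrt b$.
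\end{lemma}

\textit{Proof:} On the unit sphere of one block, take a maximal set with pairwise distances greater than $1$. By comparing volumes, it has at most $3^q$ points. Every unit vector of the block has inner product at least $1/2$ with one of them. After scaling by $2r$, their convex hull therefore contains the ball of radius $r$ in that block. The set $\{F\le r\}$ is the convex hull of these $b$ balls. Finally, $F(y)\le\sqrt b\,|y|$ by Cauchy--Schwarz. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{An inequality for the pretty good measurement}

Estimates of the following kind go back to \cite{KT08}; see also \cite{ABR25}.

\begin{lemma}
\label{lem:pgm}
Let $\omega_1,\dots,\omega_J$ be states on $\mathbb C^d$. There is a symmetric $J\times J$ matrix $G$ with nonnegative entries, unit row sums and $\Tr G\le d$, such that for all $a_1,\dots,a_J\in\R^M$ and all Hermitian $H_1,\dots,H_M$,
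\begin{equation}
 \Big(\sum_{i,m}a_{i,m}\Tr\omega_iH_m\Big)^2\le\Big(\sum_{i,j}G_{ij}\ip{a_i}{a_j}\Big)\Big(\sum_{i,m}\Tr\omega_iH_m^2\Big).
\end{equation}
The first factor on the right is nonnegative.
\end{lemma}

\textit{Proof:} Let $\Omega=\sum_i\omega_i$, with inverses taken on its support. The operators $E_j=\Omega^{-1/2}\omega_j\Omega^{-1/2}$ are positive and sum to the projector onto that support. Hence $G_{ij}=\Tr\omega_iE_j$ is symmetric and nonnegative, has unit row sums, and satisfies $\Tr G\le\sum_j\Tr E_j\le d$.

Put $A_m=\sum_ia_{i,m}\omega_i$. Since $A_m$ is supported on the support of $\Omega$,
\begin{equation}
 \sum_m\Tr A_mH_m=\sum_m\Tr\big[(\Omega^{-1/4}A_m\Omega^{-1/4})(\Omega^{1/4}H_m\Omega^{1/4})\big].
\end{equation}
Apply Cauchy--Schwarz. The squared Hilbert--Schmidt norms of the first factors sum to $\sum_{i,j}G_{ij}\ip{a_i}{a_j}$. The second factor has squared norm $\Tr(\Omega^{1/2}H_m\Omega^{1/2}H_m)$, which is at most $\Tr\Omega H_m^2$ by Cauchy--Schwarz again. \qed

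\medskip
The theorem is trivial for $R=0$, so we rescale to $R=1$. Let $\K=\{(\Tr\rho O_m)_m:\rho\text{ a state}\}$. This is a compact subset of the unit ball $\mathbb B$.

Fix an integer $T\ge1$ and put $d=2^{nT}$. Let $y_1,\dots,y_J\in\K$ come from states $\rho_i$, and let $z\in\R^M$. We apply Lemma~\ref{lem:pgm} to
\begin{equation}
 \omega_i=\rho_i^{\otimes T},\qquad H_m=\frac1T\sum_{t=1}^TO_m^{(t)}-z_mI,
\end{equation}
where $O_m^{(t)}$ acts on copy $t$. The variances of the $O_m$ in any state sum to at most $1$, so $\sum_m\Tr\omega_iH_m^2\le|y_i-z|^2+1/T$. We obtain
\begin{equation}
 \Big(\sum_i\ip{a_i}{y_i-z}\Big)^2\le\Big(\sum_{i,j}G_{ij}\ip{a_i}{a_j}\Big)\Big(\sum_i|y_i-z|^2+\frac JT\Big).
 \label{eq:master}
\end{equation}

\subsection{Covering by small balls}

\begin{lemma}
\label{lem:cover}
The set $\K$ is covered by at most $2d$ closed balls of radius $2/\sqrt T$ with centres in $\K$.
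\end{lemma}

\textit{Proof:} Let $y_1,\dots,y_J\in\K$ have pairwise distances greater than $2/\sqrt T$, and put $Q=\sum_i|y_i|^2$. Inequality~\eqref{eq:master} with $a_i=y_i$ and $z=0$ gives
\begin{equation}
 \sum_{i,j}G_{ij}\ip{y_i}{y_j}\ge\frac{Q^2}{Q+J/T}\ge Q-\frac JT .
\end{equation}
Since $G$ is symmetric with unit row sums, it follows that $\sum_{i,j}G_{ij}|y_i-y_j|^2\le2J/T$. The off-diagonal entries of $G$ sum to at least $J-d$, so the same sum is at least $4(J-d)/T$. Thus $J\le2d$, and a maximal such family gives the cover. \qed

\subsection{Enclosing the part inside one ball}

\begin{lemma}
\label{lem:local}
Let $z\in\K$, $\K_z=\{y\in\K:|y-z|\le2/\sqrt T\}$ and $\delta>0$. There is a set $U_z$ of at most $14d/(\delta^2T)$ vectors, each of length $20/(\delta T)$, such that
\begin{equation}
 \K_z-z\subseteq\conv(U_z\cup\delta\mathbb B).
\end{equation}
\end{lemma}

\textit{Proof:} Let $h(a)=\max_{y\in\K_z}\ip a{y-z}$. For each integer $\ell\ge0$ put
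\begin{equation}
 \delta_\ell=2^\ell\delta,\qquad\gamma_\ell=\frac{\delta_\ell^2T}{10},\qquad \mathcal A_\ell=\{a:\ |a|=1,\ \delta_\ell\le h(a)<2\delta_\ell\}.
\end{equation}
If $\mathcal A_\ell$ is nonempty, then $\delta_\ell\le2/\sqrt T$ and so $\gamma_\ell<1$.

Suppose that $a_1,\dots,a_J\in\mathcal A_\ell$ satisfy $\ip{a_i}{a_j}\le\gamma_\ell$ for $i\ne j$. Choose $y_i\in\K_z$ attaining $h(a_i)$. The properties of $G$ give $\sum_{i,j}G_{ij}\ip{a_i}{a_j}\le d+\gamma_\ell J$, so \eqref{eq:master} yields
\begin{equation}
 (J\delta_\ell)^2\le(d+\gamma_\ell J)\,\frac{5J}T .
\end{equation}
This says that $2\gamma_\ell J\le d+\gamma_\ell J$, that is, $J\le d/\gamma_\ell$.

Take a maximal such family in each $\mathcal A_\ell$, multiply all its vectors by $r=20/(\delta T)$, and let $U_z$ be the union. Its size is at most $\sum_\ell d/\gamma_\ell=40d/(3\delta^2T)$. By maximality, every $a\in\mathcal A_\ell$ satisfies $\ip a{a_i}>\gamma_\ell$ for some member $a_i$ of the family. Then
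\begin{equation}
 \ip a{ra_i}>r\gamma_\ell=2\delta_\ell^2/\delta\ge2\delta_\ell>h(a).
\end{equation}
A unit vector lying in no $\mathcal A_\ell$ has $h(a)<\delta$. So the support function of the compact convex set $\conv(U_z\cup\delta\mathbb B)$ is at least $h$ in every direction, which proves the inclusion. \qed

\subsection{Choice of parameters}

Set
\begin{equation}
 T=\lfloor k/(4n)\rfloor,\qquad\epsilon_0=n^{1/2}(kM)^{-1/4},\qquad\delta=\max\{\epsilon,\epsilon_0\}.
\end{equation}
Then $\Gamma=n/(k\delta)$. The assumptions on $k$ give $T\ge k/(5n)$, $d\le2^{k/4}$ and $\delta^2\ge1/M$. For each centre $z$ from Lemma~\ref{lem:cover}, the set $U_z$ thus has at most $14M2^{k/4}$ vectors, each of length at most $100\,\Gamma$.

If $\epsilon\ge\epsilon_0$, let $U_*=\{0\}$. Every point of $\conv(U_z\cup\delta\mathbb B)$ is within $\delta=\epsilon$ of $\conv(U_z\cup U_*)$.

If $\epsilon<\epsilon_0$, apply Lemma~\ref{lem:block} with $q=\lfloor k/8\rfloor\ge k/16$ and $b=\lceil M/q\rceil\le17M/k$. It gives a set $U_*$ of at most $M2^{k/4}$ points whose convex hull contains $\delta\mathbb B$. Their length is at most $2\epsilon_0\sqrt{17M/k}\le9\,\Gamma$.

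In both cases, let $P$ be the convex hull of all points $z+u$, where $z$ is a centre and $u\in U_z\cup U_*$. Every point of $\K$ is within $\epsilon$ of $P$. The points $z+u$ have norm at most $1+100\,\Gamma$, and their number is at most
\begin{equation}
 2\cdot2^{k/4}\cdot15M2^{k/4}=30M2^{k/2}\le2^k .
\end{equation}
Apply Lemma~\ref{lem:poly} to $P$, and send each $y\in\K$ to its nearest point in $P$. This map is continuous. Composing it with the output of the original sampler gives a commuting sampler whose output is within $\epsilon$ of the original one for every input. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix integers $D\ge3$ and $g\ge7$, and put $N=Dg$ and $M_0=DN=D^2g$.

\subsection{The graph}

\begin{lemma}
\label{lem:graph}
There is a simple $D$-regular bipartite graph with $N$ vertices on each side, and with edge set $\mathcal E$, such that for all $p,q\in[0,1]^N$,
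\begin{equation}
 \sum_{(i,j)\in\mathcal E}p_iq_j\le\frac{2|p|_1|q|_1}g+(|p|_1+|q|_1)\ln D+3g .
 \label{eq:graph}
\end{equation}
\end{lemma}

\textit{Proof:} Split each side into $D$ groups of size $g$. Join each left group to each right group by an independent uniformly random perfect matching.

Let $Z$ count the edges of one such matching between given subsets of sizes $u$ and $w$. Then $\E\binom Zt\le(uw/g)^t/t!$ for every $t$, so
\begin{equation}
 \E e^Z=\sum_t(e-1)^t\,\E\binom Zt\le e^{2uw/g}.
\end{equation}
By independence, the number $e(A,A')$ of edges between a left set $A$ and a right set $A'$ satisfies $\E e^{e(A,A')}\le e^{2|A||A'|/g}$. By Markov's inequality, \eqref{eq:graph} fails for the indicator vectors of $A$ and $A'$ with probability at most $D^{-|A|-|A'|}e^{-3g}$. The sum over all $A$ and $A'$ is $(1+1/D)^{2N}e^{-3g}\le e^{-g}<1$.

So some graph satisfies \eqref{eq:graph} for all indicator vectors. Both sides are affine in each coordinate of $p$ and $q$, so the inequality extends to $[0,1]^N$. \qed

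\medskip
Let $\theta_1,\dots,\theta_N$ and $\phi_1,\dots,\phi_N$ be the angles on the two sides, and let $Y=(\cos(\theta_i-\phi_j))_{(i,j)\in\mathcal E}\in\R^{M_0}$. We always have $|Y|^2\le M_0$. For uniform angles, $\E Y=0$ and $\E|Y|^2=M_0/2$.

\subsection{Limited information gives a short conditional mean}

The next lemma is a version, restricted to the edges of a graph, of the level-two inequality used for hidden matching \cite{GKK07}. It is related to Lata{\l}a's moment estimates for quadratic chaos \cite{Lat99}.

\begin{lemma}
\label{lem:bias}
If a distribution $\nu$ of the angles has density at most $e^g$ with respect to the uniform one, then $|\E_\nu Y|\le6\sqrt{g\ln D}$.
\end{lemma}

\textit{Proof:} All expectations are taken under $\nu$. Put $\zeta_j=e^{-\mathrm i\phi_j}$ and
\begin{equation}
 b_j=\E[\zeta_j\,|\,\phi_1,\dots,\phi_{j-1}],\qquad a_i=\E[e^{\mathrm i\theta_i}\,|\,\phi].
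\end{equation}
By Pinsker's inequality, a random angle $x$ whose relative entropy to the uniform law is $\Delta$ nats satisfies $|\E e^{\mathrm ix}|^2\le2\Delta$. Reveal first the $\phi_j$ and then the $\theta_i$, one at a time. By the chain rule, the expected conditional relative entropies sum to at most $g$. Using Jensen's inequality to drop the conditioning on earlier $\theta$'s, we get
\begin{equation}
 \E|a|^2+\E|b|^2\le2g,\qquad\text{and hence}\qquad\E|a||b|\le g .
 \label{eq:budget}
\end{equation}

Let $v\in\R^{\mathcal E}$ be a unit vector, viewed as an $N\times N$ matrix supported on $\mathcal E$. Conditioning on $\phi$ gives
\begin{equation}
 \ip v{\E Y}=\mathrm{Re}\,\E\big[a^{\mathsf T}v(\zeta-b)\big]+\mathrm{Re}\,\E\big[a^{\mathsf T}vb\big].
\end{equation}
The $\zeta_j-b_j$ are martingale differences with second moments at most $1$. They are therefore orthogonal, and $\E|v(\zeta-b)|^2\le\sum_{i,j}v_{ij}^2=1$. So the first term is at most $\sqrt{2g}$.

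For the second term, use Cauchy--Schwarz over the edges, then \eqref{eq:graph} with $p_i=|a_i|^2$ and $q_j=|b_j|^2$:
\begin{equation}
 |a^{\mathsf T}vb|\le\Big(\sum_{(i,j)\in\mathcal E}|a_i|^2|b_j|^2\Big)^{1/2}\le\sqrt{2/g}\,|a||b|+\sqrt{(|a|^2+|b|^2)\ln D}+\sqrt{3g}.
\end{equation}
By \eqref{eq:budget}, its expectation is at most $\sqrt{2g}+\sqrt{2g\ln D}+\sqrt{3g}$. The claim follows from $\ln D\ge1$ and $3\sqrt2+\sqrt3<6$. \qed

\subsection{The bound for single-copy samplers}

\begin{lemma}
\label{lem:single}
Let the angles be uniform. Every single-copy sampler on at most $g$ qubits whose output $Y'$ is within Wasserstein distance $\sqrt{M_0}/4$ of $Y$ satisfies
\begin{equation}
 \E|V|\ge\frac{M_0}{48\sqrt{g\ln D}} .
\end{equation}
\end{lemma}

\textit{Proof:} Extend an optimal coupling of $Y$ and $Y'$ to a joint law of the angles and the sampler's input $X$. Given these, draw $V$ by measuring $\rho_X$.

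Let $\bar\rho=\E\rho_X$. Almost surely, $\rho_X$ is supported on the support of $\bar\rho$. The variable $t=\Tr\rho_X\bar\rho^{-1}$ then satisfies $\rho_X\le t\bar\rho$ and $\E t\le2^g$. The event $\mathcal G=\{t\le8\cdot2^g\}$ has probability at least $7/8$, so
\begin{equation}
 \E\big[1_{\mathcal G}\ip YV\big]=\E\big[1_{\mathcal G}\ip Y{Y'}\big]\ge\frac{M_0}2-\frac{M_0}8-\sqrt{M_0}\,\E|Y-Y'|\ge\frac{M_0}8 .
 \label{eq:corr}
\end{equation}

On $\mathcal G$, the conditional law of $V$ is at most $8\cdot2^g$ times its unconditional law. Hence the joint law of the angles and $V$, restricted to $\mathcal G$, has a density $f\le8\cdot2^g$ with respect to the product of their unconditional laws.

For almost every value $v$ of $V$, the function $f(\cdot,v)$ has integral at most $1$ over the uniform angles. Add a constant in $[0,1]$ to make it a probability density. This does not change its integral against $Y$, because $\E Y=0$. The new density is at most $8\cdot2^g+1\le e^g$, because $g\ge7$. By Lemma~\ref{lem:bias}, the left side of \eqref{eq:corr} is therefore at most $6\sqrt{g\ln D}\;\E|V|$. \qed

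\subsection{The quantum sampler}

Let $1\le L\le N$. Consider the Hilbert space with orthonormal basis $\ket A$, where $A$ runs over the $L$-element subsets of the $2N$ vertices. Writing $x=(\theta,\phi)$, prepare
\begin{equation}
 \ket{\psi_x}=\binom{2N}L^{-1/2}\sum_A\exp\Big(\mathrm i\sum_{u\in A}x_u\Big)\ket A .
\end{equation}
For an edge $e=\{u,w\}$, let $F_e\ket A=\ket{A\triangle e}$ if $A$ contains exactly one endpoint of $e$, and let $F_e\ket A=0$ otherwise. Then $F_e$ is Hermitian. The operator $\sum_eF_e^2$ is diagonal and counts the edges leaving $A$, so its norm is at most $DL$. Moreover,
\begin{equation}
 \bra{\psi_x}F_e\ket{\psi_x}=\alpha\cos(x_u-x_w),\qquad\alpha=\frac{L(2N-L)}{N(2N-1)}\ge\frac L{2N}.
\end{equation}
The observables $F_e/\alpha$ thus generate $Y$ exactly, with joint norm
\begin{equation}
 0<R\le2\sqrt{M_0N/L}.
\end{equation}
If $64\epsilon^2Dg\le L$, then $\epsilon R\le\sqrt{M_0}/4$. In that case Lemma~\ref{lem:single} shows that every single-copy sampler on at most $g$ qubits within distance $\epsilon R$ has
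\begin{equation}
 \frac{\E|V|}R\ge\frac1{96}\sqrt{\frac{DL}{g\ln D}} .
 \label{eq:ratio}
\end{equation}

\subsection{Choice of parameters}

We have $\Lambda\ge1$ and $\Gamma\le M^{1/4}$. The assumption $\beta\ge1$ therefore forces $k\ge\log M\ge7$. Set
\begin{equation}
 g=k,\qquad L=\max\Big\{1,\Big\lfloor\frac n{8\Lambda}\Big\rfloor\Big\}\ge\frac n{16\Lambda},\qquad D=\Big\lfloor\min\Big\{\sqrt{\frac Mk},\ \frac L{64k\epsilon^2}\Big\}\Big\rfloor .
\end{equation}
Since $\Gamma^2=(n/k)\min\{\sqrt{M/k},\,n/(k\epsilon^2)\}$, the minimum defining $D$ is at least $k\Gamma^2/(1024\,n\Lambda)$. This exceeds $3$, because $\beta\ge1$. Consequently
\begin{equation}
 D\ge3,\qquad D\ge\frac{k\Gamma^2}{2048\,n\Lambda},\qquad\ln D\le\Lambda,\qquad L\le N,\qquad2N\le M_0\le M .
\end{equation}

The Hilbert space fits in $n$ qubits. If $L=1$, its dimension is $2N\le M\le2^n$. Otherwise $L\le n/(8\Lambda)$, and
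\begin{equation}
 \log\binom{2N}L\le L\log\frac{eM}L\le\frac n{8\Lambda}\big(\Lambda+\log\Lambda+\log(4e)\big)\le n .
\end{equation}
Extend the observables by zero to $n$ qubits, and add $M-M_0$ zero observables. Deleting the added coordinates from a competing sampler increases neither its Wasserstein error nor $|V|$. So \eqref{eq:ratio} applies, and gives
\begin{equation}
 \frac{\E|V|}R\ge\frac1{96}\sqrt{\frac{\Gamma^2}{2^{15}\Lambda^3}}\ge\beta .
\end{equation}
This proves Theorem~\ref{thm:lower}. \qed

\section{Proofs of the corollaries}
\label{app:cor}

We use the matrix Rademacher bound \cite[Theorem 4.6.1]{Tro15}. For Hermitian $d\times d$ matrices $H_i$ and independent uniform signs $\chi_i$, it states that $\E\lambda_{\max}(\sum_i\chi_iH_i)\le(2\|\sum_iH_i^2\|\ln d)^{1/2}$. It yields the following weighted form of the necessary condition of \cite{BGV25}.

\begin{lemma}
\label{lem:signs}
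Let an integrable random vector $Y$ be defined jointly with independent uniform signs $\chi_1,\dots,\chi_M$. If an $n$-qubit sampler of joint norm $R$ is within Wasserstein distance $\eta$ of $Y$, then for all $w\in[0,1]^M$,
\begin{equation}
 \sum_iw_i\,\E[\chi_iY_i]-\eta|w|\le R\sqrt{2n\ln2}.
\end{equation}
\end{lemma}

\textit{Proof:} Couple the sampler's output $Y'$ so that $\E|Y-Y'|\le\eta$. The left side is at most $\E\sum_iw_i\chi_iY_i'\le\E\lambda_{\max}(\sum_iw_i\chi_iO_i)$. Now use $\sum_iw_i^2O_i^2\le\sum_iO_i^2$. \qed

\medskip
\textit{Proof of Corollary~\ref{cor:law}:} For the upper bound, put $k=\lceil500n\mu\rceil$. Then $\Gamma\le1/100$ and $k\ge16(n+\log M)$. If $k\le M$, Theorem~\ref{thm:upper} gives $k^*\le k$. If $k>M$, Lemma~\ref{lem:block} with a single block encloses the ball of radius $R$ using $3^M$ points of norm $2R$. Then $k^*\le2M<2k$.

For the lower bound, first consider the sampler that measures $Z$ on each of $n$ qubits in a uniformly random basis state, padded with zero observables. It has $R=\sqrt n$. Lemma~\ref{lem:signs}, with $w$ the indicator of the first $n$ coordinates, gives $n/2\le2\sqrt n\sqrt{2k^*\ln2}$. Hence $k^*\ge n/23$.

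Now put $k=\lfloor c_1n\mu/\Lambda^2\rfloor\le M$, for a small constant $c_1\le1$. If $k<n$, the bound $k^*\ge n/23$ already suffices. If $k\ge n$, then $\Gamma\ge(\Lambda^2/c_1)^{3/4}$. For $c_1$ small enough this makes $\beta>2$, and Theorem~\ref{thm:lower} gives $k^*>k$. \qed

\medskip
\textit{Proof of Corollary~\ref{cor:spectral}:} Let $D$ be a large power of two, and let $g$ be the largest power of two strictly below $D/(48^2B^2\ln D)$. Use the construction of Appendix~\ref{app:lower} with $L=1$ and $M=M_0$. It has $\log(2N)\le\log M$ qubits and $\alpha=1/N$.

Being regular and bipartite, the graph splits into $D$ perfect matchings. For each matching and each row $h$ of an $N\times N$ Hadamard matrix, take the observable $\sum_eh_eF_e$, summed over the edges of that matching. These $M$ observables square to the identity. Their output is an orthogonal image of $Y/\sqrt N$.

Suppose that a commuting sampler on at most $g$ qubits, with spectral norms at most $B$, is within distance $M^{1/6}/4\le\sqrt D/4$ of this output. Undo the rotation and the scaling. Lemma~\ref{lem:single} then gives
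\begin{equation}
 B\sqrt{MN}\ge\frac M{48\sqrt{g\ln D}},\qquad\text{that is,}\qquad g\ge\frac D{48^2B^2\ln D}.
\end{equation}
This contradicts the choice of $g$. Since $M=D^2g$, we have $g=\Theta_B((M/\log^2M)^{1/3})$. \qed

\medskip
\textit{Proof of Corollary~\ref{cor:shots}:} With $k=32n$, Theorem~\ref{thm:upper} gives joint norm at most $5R/\epsilon$. So $\lceil25/\epsilon^4\rceil$ shots suffice.

If $M\ge n/\epsilon^4$, then $\Gamma=1/(32\epsilon)$, and $\beta\ge4$ when $c$ is small. For the sampler of Theorem~\ref{thm:lower}, any competing output $Y'$ has $\E|Y'|\le(1+\epsilon)R\le2R$. Thus $\E|V-Y'|\ge\beta R/2$. The average of $T$ shots has mean squared deviation at least $\beta^2R^2/(4T)$, so $T\ge\beta^2/(4\epsilon^2)$ is necessary. \qed

\section{Proof of Theorem~\ref{thm:lc}}
\label{app:lc}

We use three published facts about a random vector $Y$ with a log-concave density.
\begin{itemize}
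\item[(a)] Its marginals are log-concave (Pr\'ekopa's theorem; see \cite{BGVV14}).
\item[(b)] For every seminorm $F$ and every $t\ge0$, we have $\Pr[F(Y)>t\,\E F(Y)]\le2e^{-t/C}$ (Borell's lemma; see \cite{BGVV14}). In particular, $\E|Y|\ge c\,(\E|Y|^2)^{1/2}$.
\item[(c)] There is a universal constant $C_0$ such that every log-concave probability density $f$ on $\R^j$ with covariance $\Sigma$ satisfies $\|f\|_\infty\sqrt{\det\Sigma}\le C_0^j$. This is the slicing theorem \cite{KL25}, in its equivalent form for log-concave measures \cite{BGVV14}.
\end{itemize}
By rotation invariance, we may assume that the covariance of $Y$ is diagonal, with $\E Y_i^2=\sigma_i^2$.

\subsection{The necessary condition}

Let $m_i$ be a conditional median of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Put $\chi_i=\mathrm{sign}(Y_i-m_i)$ and $\tau_i=\E|Y_i-m_i|$. The conditional laws have no atoms, so the $\chi_i$ are independent uniform signs, and $\E[\chi_iY_i]=\tau_i$.

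Write $h$ for differential entropy. The Laplace distribution maximizes entropy at a given first absolute moment, so $h(Y_i\,|\,Y_1,\dots,Y_{i-1})\le\ln(2e\tau_i)$. By (a) and (c), $h(Y_1,\dots,Y_j)\ge\sum_{i\le j}\ln(\sigma_i/C_0)$. Set $\kappa=1/(2eC_0)$ and $u_i=\tau_i/(\kappa\sigma_i)$. The chain rule then gives
\begin{equation}
 \sum_{i\le j}\ln u_i\ge0\qquad\text{for every }j\le M .
\end{equation}
Let $w\in[0,1]^M$ be nonincreasing. Then $w_i\sigma_i$ is nonincreasing, and summation by parts gives $\sum_iw_i\sigma_i\ln u_i\ge0$. Since $u\ge1+\ln u$,
\begin{equation}
 \sum_iw_i\tau_i=\kappa\sum_iw_i\sigma_iu_i\ge\kappa\ip w\sigma .
\end{equation}

By the minimax theorem,
\begin{equation}
 S(\eta')=\max_{w\in[-1,1]^M}\big(\ip w\sigma-\eta'|w|\big).
\end{equation}
Taking absolute values and sorting shows that the maximum is attained at a nonnegative, nonincreasing $w$. Lemma~\ref{lem:signs} therefore gives $R\sqrt{2n\ln2}\ge\kappa S(\eta/\kappa)$.

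Also, $R\ge\E|Y|-\eta$, which by (b) is at least a constant times $s$ when $\eta/s$ is small enough. Averaging the two bounds proves the first part.

\subsection{The commuting sampler}

Let $t$ attain $S(\eta/2)$. Clipping its entries, we may assume that $0\le t_i\le\sigma_i$. Put $Z_i=(t_i/\sigma_i)Y_i$. Then $\E|Y-Z|\le|\sigma-t|\le\eta/2$.

Order the coordinates by decreasing $t_i$ and split them into consecutive blocks of size $q=\lfloor n/5\rfloor\ge n/10$, the last one possibly shorter. Let $F$ be as in Lemma~\ref{lem:block}. The first block of $t$ has Euclidean norm at most $s$. Each later block has Euclidean norm at most $q^{-1/2}$ times the $\ell_1$ norm of the block before it. Hence
\begin{equation}
 \E F(Z)\le\sum_{\text{blocks }I}|t_I|\le s+\frac{S(\eta/2)}{\sqrt q}=:r .
\end{equation}

The quantity $F(Z)$ is a seminorm of $Y$. By (b), there is $\lambda=O(\ln(s/\eta))$ such that $\Pr[F(Z)>\lambda r]\le\eta^2/(4s^2)$. Let $Z'$ equal $0$ on this event and $Z$ otherwise. By Cauchy--Schwarz, $\E|Z-Z'|\le\eta/2$, so $Z'$ is within Wasserstein distance $\eta$ of $Y$.

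By Lemma~\ref{lem:block}, $Z'$ takes values in the convex hull of at most $M3^q\le2^n$ points of norm $2\lambda r$. Lemma~\ref{lem:poly} turns it into a commuting $n$-qubit sampler of joint norm at most $2\lambda r$. This proves the second part. \qed

\end{document}
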